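# Outer Approximation Can Need Exponentially More Iterations than Generalized Benders Decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cuts that outer approximation (OA) takes from a subproblem imply the cut taken by Generalized Benders Decomposition (GBD), and OA is commonly expected to need fewer iterations. It is shown that the worst case comparison can go the other way. On a convex quadratic problem with one continuous and two integer variables, and with data of $O(\log N)$ bits, OA started at the solution needs at least $N$ iterations, whereas GBD needs $O(\log^2 N)$. On a second problem of this size the quadratic outer approximation algorithm of Fletcher and Leyffer needs more than $N/2$ iterations from a given start.

GBD has no such examples among convex polynomial problems of fixed degree and dimension, provided that ties are broken lexicographically and Phase I uses the $l_1$ or $l_\infty$ norm. Its iteration count is then polynomial in the number of constraints and in a parameter $L$, which is logarithmic in the size of the function values, the size of the multipliers and the reciprocal of the tolerance.

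Finally, OA can be safeguarded by also linearizing at the solution of the master program. On the same class of problem this gives a bound that is linear in $L$ and in the number of nearly optimal integer assignments.

**Key words:** Mixed integer nonlinear programming, outer approximation, Benders decomposition, worst case complexity, convex polynomials.

## 1 Introduction

Outer approximation [6, 8] and Generalized Benders Decomposition [9] are two of the standard methods for convex mixed integer nonlinear programming. They solve the same kind of continuous subproblem, and differ in how much of the result is passed to a mixed integer linear master program. Duran and Grossmann [6] show that OA obtains at least as good a lower bound as GBD from the same subproblems. Fletcher and Leyffer [8] caution that this does not settle which method is more efficient, because the Benders master is smaller. This paper asks whether the stronger cuts can be costly in the *number of iterations*, and if so by how much.

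The problems studied have the form

$$\mathrm{P}\left\{\begin{array}{ll}\min\limits_{x,y} & f(x,y)\\ \text{subject to} & g_l(x,y)\le 0,\quad l=1,\dots,m\\ & x\in X,\ y\in Y\end{array}\right.$$

with $m\ge1$, and NLP($y$) denotes the subproblem in which $y$ is fixed. The algorithms solve P to an accuracy $\epsilon>0$. Three assumptions are used.

**A1** $X\subset\mathbb R^n$ is a nonempty polytope defined by $m_X$ inequalities, and $Y\neq\emptyset$ is the set of integer points of a polytope in $\mathbb R^p$. The functions $f$ and $g_l$ are convex polynomials of degree at most $d$, where $d\ge2$.

**A2** For each $y\in Y$ with NLP($y$) feasible, the NLP solver returns a solution together with Kuhn–Tucker multipliers $\lambda$ for $g\le 0$ such that $\sum_l\lambda_l\le\Lambda$. We take $\Lambda\ge m$.

**A3** For each $y\in Y$ with NLP($y$) infeasible, the solver minimizes $\|g(x,y)^+\|$ over $X$, and the minimum is at least $\epsilon$. The norm is either always $l_1$ or always $l_\infty$.

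Since $Y$ is finite, the lower bound in **A3** holds once $\epsilon$ is small enough. Let $\Gamma\ge\epsilon$ bound $|f|$ and every $|g_l|$ on $Z=X\times\operatorname{conv}Y$. The numerical size of P is measured by

$$L=1+\log_2\left(20d^2m\Lambda\Gamma/\epsilon\right).$$

Strong convexity is not assumed, and no condition number enters the bounds.

The starting point is the worst case example of [8], in which both OA and GBD visit every point of the set $\{0,2^{-k},\dots,\frac12,1\}$. That example motivates the quadratic outer approximation algorithm of the same paper. However, the set has only $k+2$ points, so the run is no longer than the description of the problem. Hijazi, Bonami and Ouorou [10] give an example that needs $2^p$ iterations (see also [13]), but it relies on growing dimension and is equally hard for GBD. Tamm, Eichfelder and Kronqvist [15] observe that OA can need several iterations even when it starts at the solution. In branch and bound, Shah, Dey and Molinaro [14] show that a tighter relaxation can lead to a much larger tree.

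In fixed dimension, convex polynomial integer programs can be solved in polynomial time by algorithms designed for that purpose [11]. Logarithmic oracle bounds are known for methods that query central points (see [1]). These results do not cover OA or GBD, whose iterates minimize the current model. We know of no earlier polynomial bound for GBD on this class, and of no example that separates it from OA in the direction found here.

Section 2 proves a packing property of convex polynomials and can be read independently. Section 3 states the algorithms. Section 4 gives the examples on which linear and quadratic outer approximation take exponentially many iterations in $L$. Section 5 proves the polynomial bound for GBD with lexicographic tie-breaking when $n$, $p$ and $d$ are fixed, and Section 6 treats the safeguarded form of OA.

We write $z=(x,y)$ and $q=n+p$. Superscripts on points and multipliers are iteration numbers. The optimal value of P is $f^*$, with $f^*=\infty$ if P is infeasible.

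## 2 Linearization errors of convex polynomials

For a convex polynomial $\phi$ of degree at most $d$ on $\mathbb R^q$, define

$$D_\phi(a,b)=\phi(a)-\phi(b)-\nabla\phi(b)^T(a-b),\qquad J_\phi(a,b)=\phi(a)+\phi(b)-2\phi\left(\tfrac{a+b}2\right).$$

Both quantities are nonnegative, are linear in $\phi$, and vanish when $\phi$ is affine. The first is the error at $a$ of the linearization about $b$. The second is symmetric in $a$ and $b$.

Estimates like the two below are familiar in harmonic analysis, in particular from Bruna, Nagel and Wainger [3]. Short proofs are included to obtain explicit constants. They use Markov's inequality [2]: if the values on $[0,1]$ of a polynomial $\chi$ of degree at most $d$ lie in an interval of length $B$, then $|\chi'|\le d^2B$ on $[0,1]$.

**Lemma 1** *For all $a$ and $b$, $\;J_\phi(a,b)\le D_\phi(a,b)\le d^2J_\phi(a,b)$.*

**Proof:**
The polynomial $\chi(t)=\phi(b+t(a-b))-(1-t)\phi(b)-t\phi(a)$ is convex and vanishes at $0$ and $1$. Moreover $J_\phi=-2\chi(\frac12)$ and $D_\phi=-\chi'(0)$. The first inequality follows from $\chi(\frac12)\ge\frac12\chi'(0)$.

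For $t\in[0,1]$, the point $\frac12$ is a convex combination of $t$ and an end point, with weight at least $\frac12$ on $t$. Hence $-J_\phi\le\chi(t)\le0$, and Markov's inequality gives the second inequality.
□

**Lemma 2** *Let $\alpha,\beta>0$ and let $c,z^1,\dots,z^K\in\mathbb R^q$ satisfy*

$$J_\phi(z^j,c)\le\alpha\quad\forall j,\qquad D_\phi(z^k,z^j)\ge\beta\quad\forall j<k.$$

*Then $K\le(1+4d^4\alpha/\beta)^q$.*

**Proof:**
Assume that $K\ge2$ and let $H$ be the convex hull of the $z^j$. The convex polynomial $\psi=D_\phi(\cdot,c)$ differs from $\phi$ by an affine function, and $0\le\psi\le d^2\alpha$ on $H$ by Lemma 1. Markov's inequality on the segment from $b$ to $a$ gives $|\nabla\psi(b)^T(a-b)|\le d^4\alpha$ for $a,b\in H$. Therefore

$$|\nabla\psi(b)^T(a-a')|\le2d^4\alpha\qquad\forall a,a',b\in H.$$

Suppose that $z^j+\theta H$ meets $z^k+\theta H$ for some $j<k$ and $\theta>0$. Then $z^k-z^j=\theta(a-a')$ with $a,a'\in H$, so that

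$$\beta\le D_\phi(z^k,z^j)+D_\phi(z^j,z^k)=(\nabla\psi(z^k)-\nabla\psi(z^j))^T(z^k-z^j)\le4\theta d^4\alpha.$$

For $\theta<\beta/(4d^4\alpha)$ the sets $z^j+\theta H$ are thus disjoint subsets of $(1+\theta)H$. Comparing volumes in the dimension of $H$ gives $K\le(1+1/\theta)^q$. The lemma follows as $\theta$ increases to its bound.
□

## 3 The algorithms

The methods to be compared share the following form.

**Algorithm 1: Decomposition**

Choose $y^0\in Y$ and put $i=0$, UBD $=\infty$.

REPEAT

1. Solve NLP($y^i$), or the problem in **A3** if it is infeasible, obtaining $z^i=(x^i,y^i)$ and multipliers $\lambda^i$. In the feasible case replace UBD by $\min\{\mathrm{UBD},f(z^i)\}$.
2. Add the cuts derived from $z^i$ and $\lambda^i$ to the master program.
3. Minimize $\eta$ subject to all cuts, $-\Gamma\le\eta\le\mathrm{UBD}-\epsilon$, $x\in X$ and $y\in Y$. Call the solution $(\eta^{i+1},\hat x^{i+1},y^{i+1})$ and increase $i$ by one.

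UNTIL (the master program is infeasible).

The bound $\eta\ge-\Gamma$ only serves to keep the master program bounded. *Outer approximation* uses the cuts

$$\eta\ge f(z^i)+\nabla f(z^i)^T(z-z^i),\qquad 0\ge g_l(z^i)+\nabla g_l(z^i)^T(z-z^i),\tag{1}$$

the first of which is added when NLP($y^i$) is feasible. Either all constraints are linearized or, as preferred in [8], only those with $\lambda^i_l>0$. The results hold for both choices unless stated otherwise.

To describe the other methods, put $\sigma_i=1$ if NLP($y^i$) is feasible and $\sigma_i=0$ if not, and let

$$\mathcal L_i=\sigma_if+(\lambda^i)^Tg.$$

The first order conditions (see [7] for the nonsmooth case) say that $\lambda^i\ge0$ and that $x^i$ minimizes $\mathcal L_i(\cdot,y^i)$ over $X$. In the feasible case complementarity holds. In the infeasible case $\lambda^i$ has dual norm at most one and $\mathcal L_i(z^i)=\|g(z^i)^+\|$. In both cases $\sum_l\lambda_l^i\le\Lambda$ and

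$$\lambda_l^i>0\ \Rightarrow\ g_l(z^i)\ge0,\ \text{ with equality if }\sigma_i=1.\tag{2}$$

*Quadratic outer approximation* [8] uses the cuts (1) and adds $\frac12(z-z^i)^T\nabla^2\mathcal L_i(z^i)(z-z^i)$ to the objective in step 3. *Generalized Benders Decomposition*, in the linear form considered in Section 5 of [8], uses the single cut

$$\sigma_i\eta\ \ge\ b_i(y):=\mathcal L_i(z^i)+\nabla_y\mathcal L_i(z^i)^T(y-y^i).\tag{3}$$

Because $\nabla_x\mathcal L_i(z^i)^T(x-x^i)\ge0$ on $X$, the cuts (1) imply (3). Together with $\eta\le\mathrm{UBD}-\epsilon$, the cut (3) excludes $y^i$, so none of the methods repeats an assignment. The same inequality gives

$$\mathcal L_i(z)-b_i(y)\ge D_{\mathcal L_i}(z,z^i)\qquad\forall z\in Z.\tag{4}$$

Equality holds in (4) if $x$ belongs to the smallest face of $X$ that contains $x^i$.

## 4 Worst case examples

Let $N\ge5$ be an integer, and use the abbreviations

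$$u=x+2(N-y_1),\qquad h(y)=2N(y_1^2-y_2)+4(N-y_1)-1.$$

The first example is

$$\mathrm P_N\left\{\begin{array}{ll}\min\limits_{x,y}& f=y_1+y_2+N^2u^2\\ \text{subject to}& g=h(y)-u\le0\\ &0\le x\le2N^3,\quad y\in\{0,\dots,N\}\times\{0,\dots,N^2\}.\end{array}\right.$$

On $Y$ the value $h(y)$ is odd and less than $2N^3$. Every subproblem is therefore feasible, and its unique solution has

$$u=\max\{2(N-y_1),\,h(y)\}.$$

Exactly one of the constraints $x\ge0$ and $g\le0$ is active there. The multiplier of $g$ is $2N^2u$ if $g$ is active and zero otherwise. At $y^*=(N,N^2)$ we have $u=0$, and at every other assignment $u\ge2$. Thus $y^*$ is the unique optimal assignment and $f^*=N^2+N$. Assumptions **A1** to **A3** hold with $\epsilon=1$ and $L=O(\log N)$.

**Theorem 1** *Let $0<\epsilon\le1$ and $y^0=y^*$. However ties in the master programs are broken, OA takes at least $N$ iterations on $\mathrm P_N$, and GBD takes at most $3+3(1+\log_2N)^2$.*

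**Proof:**
Let $u_j$ be the value of $u$ at $z^j$, and let $h_j(y)=h(y)-2N(y_1-y_1^j)^2$ be the linearization of $h$ about $y^j$. In both methods UBD $=N^2+N$ throughout, and the first objective cut is $\eta\ge y_1+y_2$.

*Outer approximation.* The cuts (1) are

$$\eta\ge y_1+y_2+N^2u_j(2u-u_j),\qquad u\ge h_j(y).\tag{5}$$

We show by induction that $y^{k+1}=(k,k^2)$ for $k=0,\dots,N-2$. The point $x=0$, $y=(0,0)$, $\eta=0$ is feasible in the first master program, so $y^1=(0,0)$. Suppose that $(0,0),\dots,(k,k^2)$ have been visited, with $k\le N-3$. Then $u_{j+1}=4(N-j)-1$ for $0\le j\le k$.

The point

$$x=0,\qquad y=(k+1,(k+1)^2),\qquad\eta=(k+1)(k+2)\tag{6}$$

is feasible in the next master program. Indeed $\eta\le f^*-1$, and $u=2(N-k-1)$ satisfies $2u<u_j$ for $j\ge1$. Also $y_1$ differs from every earlier $y_1^j$, so that $h_j(y)\le h(y)-2N=2u-1-2N<u$.

Now take any feasible point that is at least as good as (6), so that $\eta<N^2+N$. The latest objective cut gives $2u-u_{k+1}<1$, that is $u<2(N-k)$. Since $x\ge0$, it follows that

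$$y_1\ge k+1.\tag{7}$$

Define the integer $c=2ky_1-k^2-y_2$. The latest constraint cut gives $2Nc+4(N-y_1)-1\le u<2(N-k)$, and hence

$$Nc\le2y_1-N-k.\tag{8}$$

For $k\ge1$ this implies $c\le0$, and for $k=0$ we have $c=-y_2\le0$. Furthermore

$$\eta-(k+1)(k+2)\ \ge\ y_1+y_2-(k+1)(k+2)\ =\ (2k+1)(y_1-k-1)-(c+1).\tag{9}$$

If $c=0$, then (8) gives $y_1\ge3$ when $k=0$ and $y_1\ge k+2$ when $k\ge1$. The right side of (9) is then positive, which is impossible. So $c\le-1$. By (7) the right side of (9) is now nonnegative, and it vanishes only for the assignment in (6). This completes the induction.

*Benders decomposition.* The cut (3) is

$$\eta\ge y_1+y_2+N^2u_j(2\ell_j(y)-u_j),$$

where $\ell_j=h_j$ if $g$ is active at $z^j$, and $\ell_j(y)=2(N-y_1)$ otherwise. Call the iteration *active* or *inactive* accordingly. For $j\ge1$ we have $u_j\ge2$, and $2\ell_j(y)-u_j$ is an integer. A positive value would force $\eta\ge2N^2>\mathrm{UBD}$. Each master solution therefore minimizes $y_1+y_2$ over $Y$ subject to

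$$2\ell_j(y)\le u_j,\qquad j\ge1.\tag{10}$$

The iterate $y^1=(0,0)$ gives the cut $8y_1+4Ny_2\ge4N-1$, so that $y^2=(0,1)$. This iteration is inactive and gives $y_1\ge N/2$, which implies the previous cut. In every later active cut the coefficient of $y_1$ in $h_j$ is $4Ny_1^j-4>0$. From then on, $y_1$ is the least integer allowed by the inactive cuts.

Thus $a=N-y_1$ is unchanged by an active iteration, and is replaced by $\lfloor a/2\rfloor$ after an inactive one. An inactive iteration with $a=0$ would repeat $y^*$. From $y^3$ onwards, $a$ therefore takes at most $1+\log_2N$ values, with at most one inactive iteration for each.

While $a$ is constant, (10) shows that $h(y)$ is at least halved after each active iteration. Since $1\le h(y)<2N^3$ at active iterations, there are at most $2+3\log_2N$ of them for each $a$. Adding the first three iterations gives the bound.
□

For $N=2^{20}$, OA needs more than a million iterations and GBD at most 1326. The cause is inequality (7). It is a valid deduction, made by combining the linearized objective with a bound that is inactive in the subproblem, and the Benders cut does not contain it. Its effect is to move the master solution one step along the parabola $y_2=y_1^2$, where the next subproblem again yields a very shallow cut. GBD stays at the same $y_1$ until it obtains a deep one.

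A slightly larger example covers the common practice of taking the first cuts at a solution of the continuous relaxation, in place of $y^0$. Let $\kappa=64N^8$, introduce $y_3\in\{0,1\}$ and a continuous variable $t\in[0,\kappa]$, and put $\pi=y_3(y_3-1)$. The problem is to minimize $y_1+y_2+t+\pi$ subject to

$$N^2u^2+\kappa\pi\le t,\qquad g+\kappa\pi\le0.$$

Both $N^2u^2$ and $g$ are less than $\kappa/4$ on $Z$. Hence the relaxation is solved only with $y_3=\frac12$, where the constraint linearizations are redundant. Those made at one value of $y_3\in\{0,1\}$ are likewise redundant at the other. For fixed $y_3$ the master program is, up to a constant in the objective, the one analysed above, with $t\ge0$ in the role of the first objective cut. OA therefore visits $(k,k^2)$, $0\le k\le N-2$, for both values of $y_3$.

The curvature term of quadratic outer approximation was introduced in [8] to avoid long runs. It can also create them, as is shown by

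$$\mathrm Q_N\left\{\begin{array}{ll}\min\limits_{x,y}&Nx-2Ny_1+y_2\\ \text{subject to}&y_1^2+1-y_2-x\le0\\ &0\le x\le N^2+2,\quad y\in\{0,\dots,N\}\times\{0,\dots,N^2+1\}.\end{array}\right.$$

This is the $l_1$ exact penalty form of a pure integer problem. Its unique optimal assignment is $(N,N^2+1)$.

**Theorem 2** *Let $0<\epsilon\le1$ and $y^0=(0,0)$. Then quadratic outer approximation takes more than $N/2$ iterations on $\mathrm Q_N$.*

**Proof:**
Suppose that $y^j=(j,j^2)$ for $j\le k$, where $k<N/2$. Then $x^j=1$ and $\lambda^j=N$. With $t=y_1-k$, the curvature term is $Nt^2$ and the latest cut is $x+y_2\ge k^2+2kt+1$. The master objective is therefore at least

$$(N-1)x+Nt^2-2(N-k)t+k^2-2Nk+1.$$

Since $\frac12<(N-k)/N\le1$, this expression is minimized over $x\ge0$ and integer $t$ only by $x=0$, $t=1$. The master objective attains this minimum only when $y=(k+1,(k+1)^2)$ and $\eta=(k+1)^2-2N(k+1)$.

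This point is feasible. The linearization about $z^j$ has the value $1-(k+1-j)^2\le0$ there, and $\mathrm{UBD}=N+k^2-2Nk\ge\eta+1$. Hence $y^{k+1}=(k+1,(k+1)^2)$, and the result follows by induction.
□

This slow movement along a curved constraint resembles the Maratos effect in continuous optimization [7]. It is shown in Section 6 that linear outer approximation, with the constraint always linearized, solves $\mathrm Q_N$ in $O(\log N)$ iterations. Theorem 2 concerns the algorithm of [8], and says nothing about the different second order method of [12].

## 5 A bound for Generalized Benders Decomposition

In this section the master program of GBD is required to return the lexicographically least feasible vector $\omega=(\eta,y_1,\dots,y_p)$. This order is written $\prec$. Some such rule is necessary. If $f=0$ and the only constraint is $y_1^2+1\le y_2$, then with arbitrary ties the points $(k,k^2)$ can all be returned in turn.

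Let $\omega^1\prec\dots\prec\omega^K$ be the master solutions and let $I=\{1,\dots,K-1\}$. For $k\in I$ the amount by which $\omega^k$ violates its own cut is

$$\delta_k=\mathcal L_k(z^k)-\sigma_k\eta^k,\qquad\text{and}\qquad\epsilon\le\delta_k\le2m\Gamma.\tag{11}$$

The lower bound is **A3** if $\sigma_k=0$. If $\sigma_k=1$ it follows from $\eta^k\le\eta^{k+1}\le f(z^k)-\epsilon$.

The argument has two parts. The first shows that a run must be short if no iterate violates many cuts whose level, in a sense to be chosen, is at least its own. It uses Doignon's theorem [5]: if finitely many convex sets in $\mathbb R^p$ have no common integer point, then some $2^p$ or fewer of them have none. The use of such small certifying sets of constraints follows Clarkson [4].

**Lemma 3** *Give each $k\in I$ a level $\rho(k)$ in an ordered set of at most $R$ elements. Suppose that each $\omega^s$, $s\in I$, violates at most $\Delta$ cuts $j\in I$ with $\rho(j)\ge\rho(s)$. Then $|I|\le(2R\Delta)^{2^p}$.*

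**Proof:**
Fix $t\in I$. For $0\le j<t$ let $C_j$ be the set of $y\in\operatorname{conv}Y$ for which there is an $\eta\ge-\Gamma$ such that $(\eta,y)\prec\omega^t$ and $(\eta,y)$ satisfies cut $j$. Each $C_j$ is the projection of a convex set, and so is convex.

These sets have no common integer point. Such a point, with the largest of the corresponding values of $\eta$, would be feasible in the master program solved by $\omega^t$ and would precede $\omega^t$. By Doignon's theorem there is a set $B_t\subset\{0,\dots,t-1\}$ with $|B_t|\le2^p$ such that every $\omega^s$ with $s<t$ violates a cut in $B_t$. As $\omega^s$ satisfies all cuts $j<s$,

$$\text{for }s<t,\quad\omega^s\text{ violates some cut }j\in B_t\text{ with }s\le j<t.\tag{12}$$

We prove by induction on $a$ that a set $I'\subset I$ of consecutive indices has at most $(2R\Delta)^a$ elements if $|B_t\cap I'|\le a$ for all $t\in I'$. The case $a=0$ follows from (12), and the case $a=2^p$ is the lemma.

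Let $a\ge1$. Call $s\in I'$ a *record* if its level is less than that of every earlier index in $I'$. There are at most $R$ records. Mark each $j\in I'$ for which there is a record $s$ such that $\rho(j)\ge\rho(s)$ and $\omega^s$ violates cut $j$. At most $R\Delta$ indices are marked, and the first index of $I'$ is among them. The unmarked indices thus form at most $R\Delta$ blocks of consecutive indices.

Let $t$ lie in such a block $I''$ and let $s$ be the last record before $t$. Every $j$ with $s\le j<t$ has $\rho(j)\ge\rho(s)$, so the index given by (12) is marked. It lies in $B_t\cap I'$ but not in $I''$, whence $|B_t\cap I''|\le a-1$. By induction

$$|I'|\le R\Delta+R\Delta(2R\Delta)^{a-1}\le(2R\Delta)^a.$$
□

The second part bounds $\Delta$. This is where the form of the Benders cut matters: by (4) its error is governed by the single convex polynomial $\mathcal L_j$, to which Section 2 applies.

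**Theorem 3** *Let* **A1** *to* **A3** *hold and let ties be broken lexicographically. Put $r=\min\{m,\binom{q+d}{d}+1\}$. From any $y^0$, GBD terminates after at most*

$$2+\left[\,4L^2(1+mL)^r(1+m_X)^n(1+64d^4)^q\,\right]^{2^p}$$

*iterations. For fixed $n$, $p$ and $d$ this is polynomial in $m$, $m_X$ and $L$.*

**Proof:**
Let $e_k$ be the integer with $2^{e_k}\epsilon\le\delta_k<2^{e_k+1}\epsilon$. Take the levels $\rho(k)=(1-\sigma_k,e_k)$, ordered lexicographically, so that infeasible iterations rank above feasible ones. By (11) there are at most $R=2L$ levels.

Fix $s\in I$, and let $V$ be the set of $j\in I$ such that $\rho(j)\ge\rho(s)$ and $\omega^s$ violates cut $j$. The number of iterations is at most $|I|+2$, so by Lemma 3 it is enough to prove that

$$|V|\le L(1+mL)^r(1+m_X)^n(1+64d^4)^q.\tag{13}$$

First it is shown that the points $z^j$, $j\in V$, are close to $z^s$. If $\sigma_s=1$ and $\sigma_j=0$, then (4) gives $b_j(y^s)\le\mathcal L_j(z^s)\le0$, so cut $j$ is not violated. Together with the order of the levels, this shows that $\sigma_j=\sigma_s=:\sigma$ for all $j\in V$.

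Now $\mathcal L_j(z^s)\le\mathcal L_s(z^s)$, because the right side is $f(z^s)$ with $g(z^s)\le0$ if $\sigma=1$, and is $\|g(z^s)^+\|$ if $\sigma=0$. Since $b_j(y^s)>\sigma\eta^s$, inequality (4) yields

$$D_{\mathcal L_j}(z^s,z^j)<\delta_s\qquad\forall j\in V.\tag{14}$$

Next $V$ is divided into classes. The polynomials of degree at most $d$ form a space of dimension $\binom{q+d}{d}$. By Carathéodory's theorem, $\lambda^j$ can be replaced by a nonnegative vector with at most $r$ nonzero entries, without enlarging its support or changing $\mathcal L_j$ or $\sum_l\lambda^j_l$. This preserves (2).

Let $\tau=\epsilon/(20d^2m\Gamma)$, and round each entry of $\lambda^j$ down to an element of $\{0,\tau,2\tau,4\tau,\dots\}$. Put two indices of $V$ in the same class if they have the same level, the same rounded vector $\mu$, and the same smallest face of $X$ containing $x^j$. There are at most $L(1+mL)^r(1+m_X)^n$ classes.

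Consider one class, let $\delta$ be its common value of $2^{e_j}\epsilon$, and let $\phi=\sigma f+\mu^Tg$. Lemma 1 gives $D_{g_l}\le4d^2\Gamma$ on $Z\times Z$. Hence for each $j$ in the class

$$D_\phi\ \le\ D_{\mathcal L_j}\ \le\ 2D_\phi+4d^2m\tau\Gamma\ =\ 2D_\phi+\epsilon/5\qquad\text{on }Z\times Z.\tag{15}$$

Because $\delta_s<2\delta$, Lemma 1, (14) and (15) give

$$J_\phi(z^j,z^s)\le2\delta.\tag{16}$$

Finally it is shown that the points of a class are far from each other. Let $j<k$ be in the class. Equality holds in (4) for $i=j$ and $z=z^k$, and $\omega^k$ satisfies cut $j$. Thus

$$D_{\mathcal L_j}(z^k,z^j)=\mathcal L_j(z^k)-b_j(y^k)\ge\mathcal L_j(z^k)-\sigma\eta^k.\tag{17}$$

If $\mu_l>0$ then $\lambda_l^k>0$, so that (2) applies to $g_l(z^k)$. All other entries of $\lambda^j$ and $\lambda^k$ are less than $\tau$. For $\sigma=1$ the right side of (17) is therefore at least $\delta_k-m\tau\Gamma$. For $\sigma=0$ we have

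$$\mathcal L_j(z^k)\ge\mu^Tg(z^k)-m\tau\Gamma,\qquad\delta_k=\mathcal L_k(z^k)\le2\mu^Tg(z^k)+m\tau\Gamma.$$

In either case the right side of (17) is at least $\delta_k/2-2m\tau\Gamma\ge\delta/2-\epsilon/40$. Using (15) and $\epsilon\le\delta$ gives

$$D_\phi(z^k,z^j)\ge\delta/8.\tag{18}$$

By (16), (18) and Lemma 2, the class has at most $(1+64d^4)^q$ members. This proves (13).
□

No claim is made that the degree of this polynomial is best possible. The theorem shows that, in fixed degree and dimension, there is no counterpart of Theorem 1 in which GBD with lexicographic ties is the method that takes exponentially many iterations.

## 6 Safeguarding outer approximation

Theorem 1 shows that the guarantee for GBD can be destroyed by adding valid cuts. A guarantee that survives such additions is obtained by linearizing at one more point. In *safeguarded outer approximation*, step 2 of Algorithm 1 adds the cuts (1) and also, for $i\ge1$, the linearizations of $f$ and of every $g_l$ about the master solution $\hat z^i=(\hat x^i,y^i)$. No further subproblem has to be solved.

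These extra cuts are those of the extended cutting plane method [17], and Tamm and Kronqvist [16] use them within OA to prevent cycling. Their effect on the iteration count is found by combining Lemma 2 with the classical observation that two integer vectors of the same parity have an integer midpoint. Let $Y_\epsilon$ be the set of $y\in Y$ for which NLP($y$) is feasible with value less than $f^*+\epsilon$.

**Theorem 4** *Let* **A1** *to* **A3** *hold. From any $y^0$, and however ties are broken, safeguarded outer approximation terminates after at most*

$$1+2^p\left(1+|Y_\epsilon|+2(m+1)(1+16d^4)^qL\right)$$

*iterations. The bound is unaffected by adding further cuts that are satisfied by every feasible point $z$ of P with $\eta=f(z)$.*

**Proof:**
Write $w=(\eta,z)$ and $g_0(w)=f(z)-\eta$, and regard the other $g_l$ as functions of $w$. Let $w^k=(\eta^k,\hat z^k)$ be the master solutions. A solution of P, with $\eta=f^*$, satisfies all the cuts. Either it is feasible in the master program or $\mathrm{UBD}-\epsilon<f^*$, and so $\eta^k\le f^*$ for every $k$.

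First we show that any $w$ with $\eta\le f^*$, $x\in X$ and $y\in Y\setminus Y_\epsilon$ satisfies

$$\max_{0\le l\le m}g_l(w)\ge\epsilon/(2\Lambda).\tag{19}$$

If NLP($y$) is infeasible this follows from **A3** and $\Lambda\ge m$. Otherwise its multipliers satisfy $f^*+\epsilon\le f(z)+\lambda^Tg(z)$. Hence $\epsilon\le g_0(w)+\lambda^Tg(z)$, and (19) follows from **A2**.

Consider the master solutions for which $y^k$ lies in a given residue class modulo 2, and let $K'\ge1$ be their number. The midpoint $\bar w$ of any two has $\bar y\in Y$. The $y^k$ are distinct, so at most $K'|Y_\epsilon|/2$ pairs have $\bar y\in Y_\epsilon$.

For each other pair choose an $l$ with $g_l(\bar w)\ge\epsilon/(2\Lambda)$, and name the pair $j,k$ so that $g_l(w^j)\ge g_l(w^k)$. By convexity $\epsilon/(2\Lambda)\le g_l(w^j)\le2\Gamma$. Thus $\delta\le g_l(w^j)<2\delta$ for one of at most $L$ numbers $\delta=2^e\epsilon/(2\Lambda)$, $e=0,1,\dots$. Charge the pair to the triple $(k,l,\delta)$.

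Fix a triple, and let $\phi=f$ if $l=0$ and $\phi=g_l$ otherwise. Each pair $j,k$ charged to it has

$$J_\phi(\hat z^j,\hat z^k)=g_l(w^j)+g_l(w^k)-2g_l(\bar w)\le4\delta.$$

If $j<j'$ both occur, then $w^{j'}$ satisfies the linearization of $g_l$ about $w^j$, so that

$$D_\phi(\hat z^{j'},\hat z^j)\ge g_l(w^{j'})\ge\delta.$$

By Lemma 2 the triple is charged at most $(1+16d^4)^q$ times. Counting all pairs gives

$$\tfrac12K'(K'-1)\le\tfrac12K'|Y_\epsilon|+K'(m+1)L(1+16d^4)^q.$$

Dividing by $K'/2$, summing over the $2^p$ residue classes and counting $y^0$ completes the proof.
□

If the optimal assignment is unique and every other one is worse by at least $\epsilon$, then $|Y_\epsilon|=1$. In particular, with $\epsilon=1$ the safeguard reduces the iteration count on $\mathrm P_N$ from at least $N$ to $O(\log N)$. The example at the start of Section 5 shows that the term $|Y_\epsilon|$ cannot simply be omitted when ties are arbitrary.

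Linear growth in $L$ is also unavoidable, as a rescaled form of the example in [8] shows. If $f=(y-1)^2$, $Y=\{0,\dots,N\}$, $\epsilon=1$ and $y^0=0$, with $N\ge4$ a power of two, then the subsequent iterates are $N,N/2,\dots,1$.

Finally, the linearizations about $z^i$ and $\hat z^i$ coincide when P is a pure integer problem, or more generally when $x$ enters $f$ and $g$ only through terms of the form $c^Tx$. Theorem 4 then applies to OA itself, provided that $f$ and all constraints are linearized at every iteration. This covers $\mathrm Q_N$ with $\epsilon=1$, whose subproblem values are integers and whose optimal assignment is unique. Linear outer approximation therefore solves in $O(\log N)$ iterations the problem on which quadratic outer approximation needs more than $N/2$.
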